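\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\st}{\le_{\mathrm{st}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Extreme Order Statistics and Confidence Limits\\ for Monotone Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For estimators $X_i=\mu_i+\sigma_i\eps_i$ with known scales and standard elliptical errors, and for any coordinatewise nondecreasing function $g$, the interval $[g(X-c\sigma),g(X+c\sigma)]$ is shown to cover $g(\mu)$ with probability at least $\Pr[\,|\max_i\eps_i|\le c]$. This bound is attained, and for two parameters it shows that no adjustment for multiplicity is needed. The bound is smallest at the correlations of the regular simplex and, among normal errors with nonnegative correlations, at independence. A corresponding sharp bound is given for independent families with monotone likelihood ratio and parameter-free support.
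\end{abstract}

\section{Introduction}

\citet{JP} proved that
\begin{equation}\label{JP}
|\max(\eps_1,\eps_2)|\eqd|\eps_1|
\end{equation}
whenever $(\eps_1,\eps_2)\eqd(-\eps_2,-\eps_1)$, a symmetry that they called reverse exchangeability. It holds for a standard bivariate normal vector with any correlation.

The identity \eqref{JP} can be read as a statement about confidence intervals. Take jointly normal estimators of $\mu_1$ and $\mu_2$, each with its ordinary 95\% interval. If $\mu_1=\mu_2$, then the larger lower limit and the larger upper limit enclose $\max(\mu_1,\mu_2)$ with probability exactly $.95$, although the two intervals generally hold together with smaller probability.

One may ask whether this is peculiar to the maximum, to tied means, and to two dimensions. We show that it is the extreme case of a general inequality. Let $X_i=\mu_i+\sigma_i\eps_i$, $i=1,\dots,n$, where the $\sigma_i$ are known and $\eps$ is standard elliptical with arbitrary correlations. Theorem~\ref{main} states that for \emph{every} coordinatewise nondecreasing function $g$, every $\mu$, and every $c\ge0$,
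\begin{equation}\label{intro}
\Pr[\,g(X-c\sigma)\le g(\mu)\le g(X+c\sigma)\,]\ \ge\ \Pr[\,|\max_i\eps_i|\le c\,],
\end{equation}
with equality for $g=\max$ when the means are tied. The usual argument, which projects a confidence rectangle \citep{Sidak}, has $\max_i|\eps_i|$ on the right. Moving the absolute value outside the maximum replaces the Bonferroni tail probability $\alpha/(2n)$ by $\alpha/n$ for $n\ge2$. For $n=2$ it removes the adjustment altogether.

Next we minimize the right side of \eqref{intro} over the correlations. Theorem~\ref{simplex} shows that
\begin{equation}\label{intro2}
|\max(\eps_1,\dots,\eps_n)|\ \st\ \max(\xi_1,\dots,\xi_n),
\end{equation}
where $\xi$ is the vector in the same elliptical family with all correlations equal to $-1/(n-1)$. For $n=2$ this is \eqref{JP}. Without the absolute value, \eqref{intro2} is the recent theorem of \citet{Mulgund} for normal vectors and of \citet{JLTW} in general. Our proof uses their theorem and strengthens it. For normal errors with nonnegative correlations, Theorem~\ref{nonneg} shows that independence is least favorable.

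Finally, Theorem~\ref{MLR} treats independent one-parameter families with monotone likelihood ratio and parameter-free support, such as the binomial, Poisson, and gamma scale families. If the usual exact limits with tail probability $a\le1/2$ are substituted into $g$, the coverage is at least $(1-a)^n-a^n$. Projection gives only $(1-2a)^n$.

The closest earlier results known to us concern the largest parameter. Intervals for the largest normal mean were studied by \citet{ST} and \citet{Tong} under independence, and by \citet{CTW} and \citet{CT} in correlated models. For a different target, the mean of the population with the largest observation, \citet{FCW} treated independent normal populations, and \citet{BHS} showed that two populations with exchangeable symmetric errors need no adjustment. Our bounds are sharp over the class of all monotone functions. A particular function, including the maximum, may admit a shorter interval of another form.

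\section{Monotone Functions for Bivariate Distributions}

Inequalities between vectors are coordinatewise, $\one=(1,\dots,1)$, and $U\st V$ means that $\Pr[U>t]\le\Pr[V>t]$ for all $t$. A function $g$ with values in $[-\infty,\infty]$ is called \emph{monotone} if it is Borel and nondecreasing in each coordinate. A function that is nonincreasing in some coordinates and nondecreasing in the rest becomes monotone after a change of signs, which changes the signs of the corresponding correlations.

\begin{defn}
The random vector $\eps=(\eps_1,\dots,\eps_n)$ is \emph{standard elliptical} if
\[
\eps\eqd(\ip{v_1}{Z},\dots,\ip{v_n}{Z}),
\]
where the \emph{generator} $Z$ is spherically symmetric in $\R^N$, $N\ge2$, and $v_1,\dots,v_n$ are unit vectors. Its \emph{correlations} are $\rho_{ij}=\ip{v_i}{v_j}$.
\end{defn}

No density or moments are assumed, and the matrix $(\rho_{ij})$ may be singular. Throughout Sections 2--4,
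\[
X_i=\mu_i+\sigma_i\eps_i,\quad \sigma_i>0,\qquad I_c(g):=[\,g(X-c\sigma),\ g(X+c\sigma)\,],\quad c\ge0.
\]

\begin{thm}\label{biv}
If $(\eps_1,\eps_2)$ is standard elliptical, then for every monotone $g$ and every $\mu\in\R^2$,
\[
\Pr[\,g(\mu)\in I_c(g)\,]\ge\Pr[\,|\eps_1|\le c\,].
\]
\end{thm}

This follows from \eqref{JP} and the case $n=2$ of Theorem~\ref{main} below.

\begin{example}
Let $(X_1,X_2)$ be bivariate normal with known variances and unknown correlation, and suppose that $\mu_1,\mu_2\ge0$. With $c=1.96$ and $t_+=\max(t,0)$, the interval
\[
\bigl[(X_1-c\sigma_1)_+(X_2-c\sigma_2)_+,\ \ (X_1+c\sigma_1)_+(X_2+c\sigma_2)_+\bigr]
\]
covers $\mu_1\mu_2$ with probability at least $.95$. This includes the neighborhood of $\mu=0$, where the delta method fails. \hfill$\square$
\end{example}

\begin{example}\label{stable}
Reverse exchangeability alone does not give Theorem~\ref{biv}. Let $\eps_1,\eps_2$ be independent symmetric stable variables of index $1/2$, let $\sigma=\one$, and let $g(\theta)=\theta_1+\theta_2$. Since $\eps_1+\eps_2\eqd4\eps_1$, the coverage is $\Pr[\,|\eps_1|\le c/2]$, which is less than $\Pr[\,|\eps_1|\le c]$ for $c>0$. \hfill$\square$
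\end{example}

The additional property that is needed can be stated in any dimension. For fixed $c\ge0$ put
\[
H_i:=\{x\in\R^n\mid x_i>c\},\qquad i=1,\dots,n.
\]

\begin{defn}
Two points $x,y\in\R^n$ \emph{meet} (at level $c$) if $x_i+y_i>2c$ for some $i$. Sets $A,B$ are \emph{cross-intersecting} if every point of $A$ meets every point of $B$. A set $D$ is \emph{intersecting} if $D,D$ are cross-intersecting. The random vector $\eps$ is \emph{isodiametric at $c$}, designated by ID$(c)$, if
\[
\Pr[\eps\in D]\le\Pr[\eps\in H_i]
\]
for every intersecting Borel set $D$ and every $i$.
\end{defn}

Each $H_i$ is intersecting, so ID$(c)$ says that these half-spaces are the most probable intersecting sets. The next result is the classical isodiametric inequality on the sphere (see \citealp{BS}) in this language.

\begin{prop}\label{ID}
A standard elliptical vector is ID$(c)$ for every $c\ge0$.
\end{prop}

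\begin{proof}
By conditioning on $|Z|$ we may take $Z$ uniform on a sphere of radius $r$. Let $D$ be intersecting and let $E$ be the set of $z$ on this sphere with $(\ip{v_1}{z},\dots,\ip{v_n}{z})\in D$. For $z,z'\in E$,
\[
|z+z'|\ge\max_i\ip{v_i}{z+z'}>2c .
\]
Thus $E$ is empty if $r\le c$. If $r>c$, every point of $E$ is at angular distance greater than $2\delta$ from every point of $-E$, where $\delta=\arcsin(c/r)$.

Let $E_0\subseteq E$ be compact. The closed $\delta$-neighborhoods of $E_0$ and $-E_0$ are disjoint and congruent, so each has probability at most $1/2$. By L\'evy's isoperimetric inequality \citep[Section 2.1]{Ledoux}, the $\delta$-neighborhood of $E_0$ is at least as probable as that of a cap with the same probability as $E_0$. Such a cap therefore has angular radius at most $\pi/2-\delta$, whence $\Pr[Z\in E_0]\le\Pr[\ip{v_i}{Z}>c]$. Take the supremum over $E_0$.
\end{proof}

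\section{Monotone Functions for Multivariate Distributions}

Theorem~\ref{biv} fails for three parameters. For independent normal errors, $c=1.96$, $g=\max$, and tied means, the coverage is $.975^3-.025^3\approx.927$. Our main result says that no monotone function does worse than this one.

\begin{thm}\label{main}
Suppose that $\eps\eqd-\eps$ and that $\eps$ is ID$(c)$. In particular, $\eps$ may be any standard elliptical vector. Then for every monotone $g$ and every $\mu\in\R^n$,
\begin{equation}\label{mainineq}
\Pr[\,g(\mu)\in I_c(g)\,]\ge\Pr[\,|\max(\eps_1,\dots,\eps_n)|\le c\,].
\end{equation}
Equality holds if $g(\theta)=\max_i\theta_i$ and $\mu_1=\dots=\mu_n$.
\end{thm}

Theorem~\ref{main} rests on the following inequality for pairs of sets. It is an analogue of the bound of \citet{HM} for the total size of two cross-intersecting families of finite sets. Its first step, passing to the intersection and the union, is a familiar device in that subject.

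\begin{prop}\label{cross}
Let $\nu$ be the distribution of an ID$(c)$ vector. If $A$ and $B$ are cross-intersecting Borel subsets of $H_1\cup\dots\cup H_n$, then
\begin{equation}\label{crossineq}
\nu(A)+\nu(B)\le\nu(H_1\cup\dots\cup H_n)+\nu(H_1\cap\dots\cap H_n).
\end{equation}
\end{prop}

\begin{proof}
Put $Q=A\cap B$ and $W=A\cup B$. Then $\nu(Q)+\nu(W)=\nu(A)+\nu(B)$, and every point of $Q$ meets every point of $W$. For $k=1,\dots,n$ define
\begin{align*}
Q_k&:=(Q\cap H_1\cap\dots\cap H_{k-1})\setminus H_k,\\
G_k&:=H_k\setminus(W\cup H_1\cup\dots\cup H_{k-1}),\\
D_k&:=Q_k\cup(H_k\setminus G_k).
\end{align*}
We claim that $D_k$ is intersecting. Two points of $Q_k$ meet because $Q\subseteq W$, and two points of $H_k$ meet in coordinate $k$. Now take $x\in Q_k$ and $y\in H_k\setminus G_k$. Either $y\in W$, so $y$ meets $x\in Q$, or $y\in H_i$ for some $i<k$, so $y$ meets $x$ in coordinate $i$. This proves the claim.

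Since $Q_k$ and $H_k$ are disjoint, ID$(c)$ gives
\[
\nu(Q_k)+\nu(H_k)-\nu(G_k)=\nu(D_k)\le\nu(H_k),
\]
that is, $\nu(Q_k)\le\nu(G_k)$. The sets $Q_k$ partition $Q\setminus\bigcap_iH_i$, and the sets $G_k$ partition $(\bigcup_iH_i)\setminus W$. Summing over $k$ and using $W\subseteq\bigcup_iH_i$, we obtain
\[
\nu(Q)-\nu\Bigl(\bigcap_iH_i\Bigr)\le\sum_k\nu(Q_k)\le\sum_k\nu(G_k)=\nu\Bigl(\bigcup_iH_i\Bigr)-\nu(W),
\]
which is \eqref{crossineq}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $f(x)=g(\mu_1+\sigma_1x_1,\dots,\mu_n+\sigma_nx_n)$, a monotone function, and define
\[
A:=\{x\mid f(c\one-x)<f(0)\},\qquad B:=\{y\mid f(y-c\one)>f(0)\}.
\]
The upper limit of $I_c(g)$ is below $g(\mu)$ iff $-\eps\in A$, and the lower limit is above $g(\mu)$ iff $\eps\in B$.

By monotonicity, a point $x\le c\one$ lies in neither $A$ nor $B$, so both sets are contained in $\bigcup_iH_i$. If $x\in A$ and $y\in B$ did not meet, then $y-c\one\le c\one-x$, and hence
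\[
f(0)<f(y-c\one)\le f(c\one-x)<f(0),
\]
which is impossible. Thus Proposition~\ref{cross} applies. Using $\eps\eqd-\eps$ in the first and last steps,
\begin{align}
\Pr[\,g(\mu)\notin I_c(g)\,]&\le\nu(A)+\nu(B)\notag\\
&\le\Pr[\max_i\eps_i>c]+\Pr[\min_i\eps_i>c]\label{tails}\\
&=\Pr[\,|\max_i\eps_i|>c\,].\notag
\end{align}
If $g=\max$ and the means are tied, then $g(\mu)\in I_c(g)$ iff all $\eps_i\le c$ and some $\eps_i\ge-c$. This gives the case of equality.
\end{proof}

For $n\ge2$, the indicators of $\bigcup_iH_i$ and $\bigcap_iH_i$ add up to at most the sum of the indicators of the $H_i$. Therefore \eqref{tails} yields a bound that does not involve the correlations.

\begin{cor}\label{bonf}
If $\eps$ is standard elliptical and $n\ge2$, then for every monotone $g$ and every $\mu$,
\[
\Pr[\,g(\mu)\notin I_c(g)\,]\le n\Pr[\eps_1>c].
\]
\end{cor}

For normal errors and 95\% coverage, this allows $c=1.960,\ 2.326,\ 2.576$ when $n=2,\ 5,\ 10$. The two-sided Bonferroni constants are $2.241,\ 2.576,\ 2.807$.

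\begin{cor}\label{equiv}
Let $\eps$ be standard elliptical and let $g$ be real-valued and monotone, with $g(\theta+t\one)=g(\theta)+t$ for all $\theta$ and $t$. Then for every $\mu$,
\[
|g(X)-g(\mu)|\ \st\ \sigma^*\,|\max(\eps_1,\dots,\eps_n)|,\qquad \sigma^*:=\max_i\sigma_i .
\]
\end{cor}

\begin{proof}
For each $c\ge0$, $I_c(g)\subseteq[\,g(X)-c\sigma^*,\ g(X)+c\sigma^*\,]$.
\end{proof}

\begin{example}
Corollary~\ref{equiv} applies to every order statistic, to the value-at-risk and the expected shortfall of $n$ estimated scenario losses, and to the value of a zero-sum game with $n$ estimated payoffs. When the scales are equal, none of these plug-in estimators, at any $\mu$, has a stochastically larger absolute error than the maximum has at $\mu=0$. The maximum of the first $n-1$ coordinates is one such estimator, so the stochastic monotonicity in $n$ studied by \citet{JP} appears as a special case for elliptical vectors. \hfill$\square$
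\end{example}

\begin{example}\label{student}
Suppose that $\eps$ is normal and $\sigma_i=\tau d_i$, where the $d_i$ are known and $\tau$ is estimated by a positive $\hat\tau$ independent of $X$. Conditioning on $\hat\tau$ in \eqref{mainineq} shows that $[\,g(X-c\hat\tau d),\ g(X+c\hat\tau d)\,]$ has coverage at least
\[
\Pr[\,|\max_i\eps_i|\le c\hat\tau/\tau\,].
\]
In a normal linear model, therefore, the ordinary $t$ intervals for two coefficients yield an interval of the same level for any monotone function of them. \hfill$\square$
\end{example}

\begin{rem}
For normal errors, applying Gaussian isoperimetry directly to the two events of noncoverage gives the weaker bound $\Phi(b)-\Phi(b-2c)$, where $\Phi$ is the standard normal cdf and $\Phi(b)=\Pr[\max_i\eps_i\le c]$. That bound can be close to \eqref{mainineq} when $c$ is large, but it is not sharp. For two independent errors and $c=1.96$ it gives $.939$ instead of $.95$. \hfill$\square$
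\end{rem}

\section{Least Favorable Correlations}

When the correlations are unknown, the right side of \eqref{mainineq} must be minimized over them. For continuous errors it equals $F(c)-F(-c)$, where $F$ is the cdf of $\max_i\eps_i$. A one-sided comparison such as that of \citet{Slepian} moves both terms in the same direction, so it does not settle the question.

\begin{defn}
Let $n\ge2$ and let $Z$ be a generator in $\R^N$, $N\ge n-1$. The \emph{regular simplex vector} $\xi=(\xi_1,\dots,\xi_n)$ is the standard elliptical vector with generator $Z$ and all correlations equal to $-1/(n-1)$.
\end{defn}

Since $\sum_i\xi_i=0$, we have $\max_i\xi_i\ge0$. We shall use the following known result: if $n\ge3$ and $\eps$ is standard elliptical with the same generator as $\xi$, then
\begin{equation}\label{onesided}
\max_i\eps_i\ \st\ \max_i\xi_i .
\end{equation}
For normal $Z$ this is Theorem 1.1 of \citet{Mulgund}, which also states that the two cdfs agree at a given $c>0$ only if $\eps$ has the correlations of $\xi$. For $Z$ uniform on a sphere it is Theorem 1.1 of \citet{JLTW}, and the general case follows by conditioning on $|Z|$.

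\begin{thm}\label{simplex}
Let $n\ge2$, let $\eps$ be standard elliptical with generator $Z$ in $\R^N$, $N\ge n-1$, and let $\xi$ be the regular simplex vector with the same generator. Then
\begin{equation}\label{twosided}
|\max(\eps_1,\dots,\eps_n)|\ \st\ \max(\xi_1,\dots,\xi_n).
\end{equation}
If $Z$ is normal and $n\ge3$, the two cdfs agree at a given $c>0$ only if $\rho_{ij}=-1/(n-1)$ for all $i\ne j$.
\end{thm}

As in the two papers just cited, we study a minimizing configuration by its first variation. The next proposition shows that at such a configuration either the absolute value plays no role or \eqref{JP} applies.

\begin{prop}\label{hull}
Suppose that $Z$ has density $p(|z|^2)$, where $p$ is continuous and $0<p(s)\le Ke^{-s/K}$ for some $K$. Fix $c>0$, and let the unit vectors $v_1,\dots,v_n$ minimize
\[
C(v_1,\dots,v_n):=\Pr[\,|\max_i\ip{v_i}{Z}|\le c\,].
\]
Then either their convex hull contains $0$, or at most two of them are distinct.
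\end{prop}

\begin{proof}
Suppose that neither alternative holds. Let $q=\sum_ja_jv_j$ be the point of the convex hull nearest to $0$, with convex weights $a_j$, and let $\kappa=|q|$. Then $\ip{q}{v_j}\ge\kappa^2$ for all $j$, with equality if $a_j>0$. We have $\kappa>0$, and $\kappa<1$ because the $v_j$ are not all equal. Relabel so that $a_1>0$, and write
\[
q=\kappa^2v_1+\kappa\sqrt{1-\kappa^2}\,w,\qquad \lambda:=\frac{\kappa}{\sqrt{1-\kappa^2}},
\]
where $w$ is a unit vector in $v_1^\perp$. For $j\in J:=\{j\mid v_j\ne v_1\}$ define
\[
w_j:=\frac{v_j-\rho_{1j}v_1}{1-\rho_{1j}}\in v_1^\perp,
\qquad\text{and put}\qquad h(y):=\max_{j\in J}\ip{w_j}{y},\quad y\in v_1^\perp .
\]
Distinct $v_j$ give distinct $w_j$, because $|w_j|^2=(1+\rho_{1j})/(1-\rho_{1j})$ determines $\rho_{1j}$. From $\ip{q}{v_j}\ge\kappa^2$ we obtain
\begin{equation}\label{slope}
\ip{w_j}{w}\ge\lambda>0,\qquad j\in J.
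\end{equation}
Furthermore,
\[
\sum_{j\in J}a_j(1-\rho_{1j})=1-\kappa^2,\qquad
\sum_{j\in J}a_j(1-\rho_{1j})w_j=q-\kappa^2v_1=(1-\kappa^2)\lambda w .
\]
Thus $\lambda w$ is a convex combination of the $w_j$, so
\begin{equation}\label{minor}
h(y)\ge\lambda\ip{w}{y},\qquad y\in v_1^\perp .
\end{equation}

Now replace every copy of $v_1$ by $v_1\cos\tau-w\sin\tau$, where $|\tau|$ is small, and let $F_\tau$ be the cdf of the resulting maximum. Write $z=tv_1+y$ with $y\in v_1^\perp$. The rotated linear form is at most $s$ iff
\[
t\le t_\tau(y):=\frac{s+\ip{w}{y}\sin\tau}{\cos\tau}.
\]
Therefore
\[
F_\tau(s)-F_0(s)=\int_{v_1^\perp}\int_s^{t_\tau(y)}
1\{\ip{v_j}{tv_1+y}\le s\ \ \forall j\in J\}\;p(t^2+|y|^2)\,dt\,dy .
\]
At $t=s$ the indicator equals $1\{h(y)\le s\}$. It is constant for $t$ near $s$ unless $h(y)=s$, and this exceptional set is null by \eqref{slope}. By dominated convergence,
\begin{equation}\label{deriv}
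\frac{d}{d\tau}\bigl[F_\tau(c)-F_\tau(-c)\bigr]_{\tau=0}
=\int_{v_1^\perp}\ip{w}{y}\,1\{-c<h(y)\le c\}\;p(c^2+|y|^2)\,dy .
\end{equation}
By minimality this integral vanishes.

Consider a line $y=y_0+rw$, where $y_0\in v_1^\perp$ and $y_0\perp w$. By \eqref{slope}, $h$ increases strictly along it from $-\infty$ to $\infty$. Let $r_-<r_+$ be the values of $r$ at which $h=-c$ and $h=c$. By \eqref{minor},
\[
r_-<r_+\le c/\lambda\le-r_- .
\]
The line contributes $\int_{r_-}^{r_+}r\,p(c^2+|y_0|^2+r^2)\,dr$ to \eqref{deriv}. The integrand is odd and has the sign of $r$, so the contribution is negative unless $r_\pm=\pm c/\lambda$, when it is zero.

Since \eqref{deriv} vanishes, $h(y_0\pm(c/\lambda)w)=\pm c$ for almost every $y_0$, and hence by continuity for all $y_0$. Thus for each $j\in J$,
\[
\ip{w_j}{y_0}\pm(c/\lambda)\ip{w_j}{w}\le\pm c\qquad\text{for all }y_0 .
\]
This forces $w_j=\lambda w$. The $v_j$, $j\in J$, are then all equal, contrary to our assumption.
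\end{proof}

\begin{proof}[Proof of Theorem~\ref{simplex}]
For $n=2$, \eqref{twosided} is \eqref{JP}, so take $n\ge3$. First suppose that $Z$ has a density as in Proposition~\ref{hull}, and fix $c>0$. The function $C$ is continuous on a compact set, so it has a minimizer $(v_1,\dots,v_n)$.

If $0$ is in the convex hull of the $v_i$, then $\max_i\ip{v_i}{Z}\ge0$, and \eqref{onesided} gives
\[
C(v_1,\dots,v_n)=\Pr[\max_i\ip{v_i}{Z}\le c]\ge\Pr[\max_i\xi_i\le c].
\]
Otherwise at most two of the $v_i$ are distinct, and \eqref{JP} gives
\[
C(v_1,\dots,v_n)=\Pr[\,|\ip{v_1}{Z}|\le c\,]=C(v_1,-v_1,\dots,-v_1).
\]
The preceding argument applies to this last configuration. This proves \eqref{twosided} for such $Z$.

For general $Z$, let $G$ be an independent standard normal vector. The generators $Z\,1\{|Z|\le m\}+G/m$ have densities of the required kind and converge to $Z$ as $m\to\infty$. Stochastic order is preserved under convergence in distribution, so \eqref{twosided} follows.

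Finally, if $Z$ is normal and the two cdfs agree at $c>0$, then the given configuration is a minimizer. By the equality case of \eqref{onesided}, the first alternative above yields the regular simplex. The second is impossible, because $(v_1,-v_1,\dots,-v_1)$ is not a regular simplex when $n\ge3$.
\end{proof}

A better bound is available for normal errors whose correlations are known to be nonnegative.

\begin{thm}\label{nonneg}
If $\eps$ is normal with mean $0$, variances $1$, and $\rho_{ij}\ge0$ for all $i,j$, then for $c\ge0$,
\[
\Pr[\,|\max(\eps_1,\dots,\eps_n)|\le c\,]\ge\Phi(c)^n-\Phi(-c)^n,
\]
with equality under independence.
\end{thm}

\begin{proof}
Let $R=(\rho_{ij})$ be positive definite for the moment, let $\Psi$ be the joint cdf of $\eps$, and put $C(R)=\Psi(c\one)-\Psi(-c\one)$. By the identity of \citet{Plackett}, $\partial\Psi/\partial\rho_{ij}=\partial_i\partial_j\Psi$. Also
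\[
\partial_i\partial_j\Psi(s\one)=\phi_{ij}(s)P_{ij}(s),
\]
where
\[
\phi_{ij}(s)=\frac{e^{-s^2/(1+\rho_{ij})}}{2\pi\sqrt{1-\rho_{ij}^2}},\qquad
P_{ij}(s)=\Pr[\,\eps_k\le s\ \ \forall k\ne i,j\mid\eps_i=\eps_j=s\,].
\]
Given $\eps_i=\eps_j=s$, the mean of $\eps_k$ is $s(\rho_{ik}+\rho_{jk})/(1+\rho_{ij})$, and the covariances do not depend on $s$. By the chain rule,
\[
\phi_{ij}(s)P_{ij}'(s)=\sum_{k\ne i,j}\frac{1+\rho_{ij}-\rho_{ik}-\rho_{jk}}{1+\rho_{ij}}\;q_{ijk}(s),
\]
where $q_{ijk}(s):=\partial_i\partial_j\partial_k\Psi(s\one)$ is nonnegative and symmetric in its indices. Since $\phi_{ij}$ is even, $\partial C/\partial\rho_{ij}=\phi_{ij}(c)\int_{-c}^cP_{ij}'(s)\,ds$. Collecting the terms that belong to each triple of indices, we find that
\begin{equation}\label{triples}
\sum_{i<j}\rho_{ij}\frac{\partial C}{\partial\rho_{ij}}
=\sum_{i<j<k}\int_{-c}^{c}q_{ijk}(s)\,\Lambda_{ijk}(s)\,ds .
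\end{equation}
Here, with $r_1\le r_2\le r_3$ denoting the ordered values of $\rho_{ij},\rho_{ik},\rho_{jk}$,
\begin{align*}
\Lambda_{ijk}(s)&=(1+r_1-r_2-r_3)\,\omega_s(r_1)+(1+r_2-r_1-r_3)\,\omega_s(r_2)\\
&\qquad+(1+r_3-r_1-r_2)\,\omega_s(r_3),\\
\omega_s(r)&=\frac{r}{1+r}\exp\Bigl(-\frac{c^2-s^2}{1+r}\Bigr).
\end{align*}
For $|s|\le c$, $\omega_s$ is nonnegative and nondecreasing on $[0,1]$. The coefficients of $\omega_s(r_2)$ and $\omega_s(r_3)$ are nonnegative, so
\[
\Lambda_{ijk}(s)\ge(3-r_1-r_2-r_3)\,\omega_s(r_1)\ge0 .
\]

Now let $R$ be any correlation matrix with nonnegative entries. Applying \eqref{triples} to the positive definite matrices $tR+(1-t)I$, $0<t<1$, shows that $C(tR+(1-t)I)$ is nondecreasing in $t$. By continuity, $C(R)\ge C(I)=\Phi(c)^n-\Phi(-c)^n$.
\end{proof}

Theorems~\ref{main}, \ref{simplex}, and \ref{nonneg} determine the exact critical values.

\begin{cor}
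Let the errors be jointly normal with mean $0$ and variances $1$, and let $n\ge2$ and $0<\alpha<1$. Then $I_c(g)$ has coverage at least $1-\alpha$ for all monotone $g$, all $\mu$, and
\begin{itemize}
\item[(i)] a given correlation matrix, iff $\Pr[\,|\max_i\eps_i|\le c\,]\ge1-\alpha$;
\item[(ii)] all correlation matrices, iff $\Pr[\max_i\xi_i\le c]\ge1-\alpha$;
\item[(iii)] all nonnegative correlation matrices, iff $\Phi(c)^n-\Phi(-c)^n\ge1-\alpha$.
\end{itemize}
\end{cor}

By \eqref{onesided}, the constant in (ii) is also the smallest one that makes the \emph{one-sided} limits $X_i-c\sigma_i$ simultaneously valid for all correlations. Under unknown correlations, then, the two-sided interval for a monotone function requires no larger a constant than the one-sided limits do.

\section{Results for Independent Families with Monotone Likelihood Ratio}

Under independence, neither symmetry nor a location model is required. Let $T_1,\dots,T_n$ be independent real statistics, where the distribution $P_{i,\theta}$ of $T_i$ depends on a parameter in an interval $\Theta_i$.

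\begin{defn}
The family $\{P_{i,\theta}\}$ is \emph{MLR} if it has densities $p_{i,\theta}$ with respect to a $\sigma$-finite measure on a Borel set $\mathcal T_i\subseteq\R$, these are positive on $\mathcal T_i$, and $p_{i,\theta'}/p_{i,\theta}$ is nondecreasing on $\mathcal T_i$ whenever $\theta<\theta'$.
\end{defn}

For $0<a\le1/2$, the usual exact confidence limits with tail probability $a$ are
\[
L_i=\inf\{\theta\mid P_{i,\theta}([T_i,\infty))\ge a\},\qquad
U_i=\sup\{\theta\mid P_{i,\theta}((-\infty,T_i])\ge a\},
\]
with $\inf\emptyset=\sup\Theta_i$ and $\sup\emptyset=\inf\Theta_i$. They take values in the closure $\bar\Theta_i$ of $\Theta_i$ in $[-\infty,\infty]$. The families may differ from one coordinate to another, and may be discrete.

\begin{thm}\label{MLR}
Let $T_1,\dots,T_n$ be independent with MLR families and true parameters $\mu_i\in\Theta_i$, and let $0<a\le1/2$. For every monotone $g$ on $\bar\Theta_1\times\dots\times\bar\Theta_n$,
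\begin{equation}\label{MLRineq}
\Pr[\,g(L)\le g(\mu)\le g(U)\,]\ge(1-a)^n-a^n .
\end{equation}
In particular, for $n=2$ the coverage is at least $1-2a$.
\end{thm}

Normal location families with $g=\max$ and tied means give equality. Example~\ref{stable} shows that the MLR assumption cannot simply be omitted.

The proof reduces the problem to the discrete cube. There the condition ID is the weighted Erd\H os--Ko--Rado inequality \citep{AK}. We include the short circle argument for it (cf.\ \citealp{DF}).

\begin{prop}\label{EKR}
If $e_1,\dots,e_n$ are independent Bernoulli$(a)$ variables with $0<a\le1/2$, then $e=(e_1,\dots,e_n)$ is ID$(1/2)$.
\end{prop}

\begin{proof}
Two points of $\{0,1\}^n$ meet at level $1/2$ iff they have a $1$ in a common position. Let $Z,v_1,\dots,v_n$ be independent and uniform on the unit circle, and put $c=\cos\pi a\ge0$. We may take $e_i=1\{\ip{v_i}{Z}>c\}$. If $D\subseteq\{0,1\}^n$ is intersecting at level $1/2$, then $\{x\in\R^n\mid(1\{x_i>c\})_{i\le n}\in D\}$ is intersecting at level $c$. Proposition~\ref{ID}, applied conditionally on the $v_i$, gives $\Pr[e\in D]\le a$.
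\end{proof}

\begin{proof}[Proof of Theorem~\ref{MLR}]
We first treat one coordinate and omit its index. Write $T=Q(V)$, where $Q$ is the quantile function of $P_\mu$ and $V$ is uniform on $(0,1)$. Define
\[
\psi_\theta(v):=\int_0^v\frac{p_\theta}{p_\mu}(Q(w))\,dw,\qquad 0\le v\le1 .
\]
Then $\psi_\theta(0)=0$, $\psi_\theta(1)=1$, and $\psi_\mu(v)=v$. By the MLR property, $\psi_\theta$ is convex for $\theta\ge\mu$ and concave for $\theta\le\mu$. With the same conventions for empty sets as before, define the nondecreasing functions
\[
\ell(v):=\inf\{\theta\mid1-\psi_\theta(v)\ge a\},\qquad u(v):=\sup\{\theta\mid\psi_\theta(v)\ge a\}.
\]
Since $P_\theta([Q(v),\infty))\ge1-\psi_\theta(v)$ and $P_\theta((-\infty,Q(v)])\ge\psi_\theta(v)$, we have $L\le\ell(V)$ and $U\ge u(V)$. It therefore suffices to prove \eqref{MLRineq} with $\ell(V)$ and $u(V)$ in place of $L$ and $U$.

For $0<s<1$ put
\begin{align*}
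L^0&=\ell((1-a)s),& L^1&=\ell(1-as),\\
U^0&=u(1-(1-a)s),& U^1&=u(as).
\end{align*}
We claim that
\begin{equation}\label{couple}
L^0\le\mu\le U^0,\qquad L^0\le U^1,\qquad L^1\le U^0 .
\end{equation}
The first two inequalities follow from $\psi_\mu(v)=v$. If $L^0>U^1$, choose $\theta$ with $U^1<\theta<L^0\le\mu$. The concave function $\chi=\psi_\theta$ then satisfies
\begin{equation}\label{chi}
\chi(0)=0,\qquad\chi(as)<a,\qquad\chi((1-a)s)>1-a .
\end{equation}
This is impossible, because $\chi(w)/w$ is nonincreasing and $as\le(1-a)s$. If $L^1>U^0$, choose $\theta$ with $\mu\le U^0<\theta<L^1$. The concave function $\chi(w)=1-\psi_\theta(1-w)$ then satisfies \eqref{chi}, and we reach the same contradiction. This proves \eqref{couple}.

Now restore the indices, and carry out this construction in coordinate $i$ with $s=S_i$, where $S_1,\dots,S_n$ are independent and uniform on $(0,1)$. For $x\in\{0,1\}^n$ put
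\[
L(x)=(L_1^{x_1},\dots,L_n^{x_n}),\qquad U(x)=(U_1^{x_1},\dots,U_n^{x_n}).
\]
Let $e$ be as in Proposition~\ref{EKR} and independent of $S$. The argument of $\ell_i$ in $L_i^{e_i}$ is uniform on $(0,1)$, as is the argument of $u_i$ in $U_i^{e_i}$. Hence
\[
L(e)\eqd(\ell_1(V_1),\dots,\ell_n(V_n)),\qquad U(e)\eqd(u_1(V_1),\dots,u_n(V_n)).
\]
Given $S$, define the subsets of $\{0,1\}^n$
\[
A:=\{x\mid g(U(x))<g(\mu)\},\qquad B:=\{y\mid g(L(y))>g(\mu)\}.
\]
By \eqref{couple}, neither contains $0$. If $x$ and $y$ have no $1$ in a common position, then \eqref{couple} gives $L(y)\le U(x)$, so $x\in A$ and $y\in B$ cannot both hold. Thus $A$ and $B$ are cross-intersecting at level $1/2$. By Propositions~\ref{cross} and \ref{EKR},
\[
\Pr[e\in A\mid S]+\Pr[e\in B\mid S]\le1-(1-a)^n+a^n .
\]
After averaging over $S$, the two terms on the left are the probabilities that the upper limit is too low and that the lower limit is too high. This yields \eqref{MLRineq}.
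\end{proof}

\begin{example}
Let $[L_1,U_1]$ and $[L_2,U_2]$ be the 95\% Clopper--Pearson intervals for two probabilities $\mu_1,\mu_2\in(0,1)$, based on independent binomial samples of any sizes. Replacing $(T_2,\theta_2)$ by $(-T_2,-\theta_2)$ preserves the MLR property. Hence each of
\[
[L_1L_2,\ U_1U_2],\qquad[L_1-U_2,\ U_1-L_2],\qquad[L_1/U_2,\ U_1/L_2]
\]
has coverage at least $.95$, for the product, the difference, and the ratio respectively. Projecting the rectangle guarantees only $.9025$. \hfill$\square$
\end{example}

\begin{example}
The reliability of a coherent system of $n\ge2$ independent components is a monotone function of the component reliabilities. Suppose that these lie in $(0,1)$ and are estimated from independent binomial tests or complete exponential life tests, in any combination. Since $(1-a)^n-a^n\ge1-na$, substituting the exact component limits with tail probability $a=\alpha/n$ gives a two-sided interval of level $1-\alpha$ for the system, whatever its structure. \hfill$\square$
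\end{example}

\end{document}
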